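# Big-bucket lot-sizing in remanufacturing with zero setup times: a constant-factor guarantee with arbitrarily little overtime

Claude

*Autonomous unpublished manuscript*

## Abstract

Remanufacturers often process many products on a few shared resources. The resulting lot-sizing problems are usually attacked with reformulations and cutting planes whose effect on the gap is assessed by experiment. We study the multi-item problem with returns, separate setups for remanufacturing and manufacturing, and shared (big-bucket) capacities. Setup times are zero, backlogging is not allowed, and each operation uses at most one resource. Demands, returns, capacities and nonnegative costs are otherwise arbitrary and may vary over time.

We strengthen the facility location reformulation with two families of flow covers on consecutive periods. For every $\varepsilon\in(0,1]$, we then obtain in polynomial time a plan that meets all demands, exceeds no capacity by more than a factor $1+\varepsilon$, and costs $O(\varepsilon^{-1}\log(2/\varepsilon))$ times the linear programming bound. This factor is independent of the horizon, the number of items and the data. It is best possible up to the logarithm: for fixed $\varepsilon<1/2$, no polynomial-time algorithm achieves a factor below $\lceil 1/\varepsilon\rceil-1$ unless P = NP.

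## 1. Introduction

In a hybrid production system, demand can be met with new products or with returned products that have been restored to the same quality. The two sources behave differently. Manufacturing can take place whenever capacity is available. Remanufacturing is also limited by the returns received so far, and returns that are not processed must be stored at a cost. When each source has its own setup cost, even the single-item uncapacitated problem, known as ELSRs, is NP-hard (Retel Helmrich et al., 2014).

Syed Ali et al. (2018) analysed reformulations and flow cover inequalities for ELSRs. As the next problem to study, they singled out the case in which several items share a remanufacturing resource with constant capacity and no setup times. They suggested that inequalities covering consecutive periods might be the right tool for it.

In this paper we confirm that suggestion, in a more general model and in a worst-case sense. Once any fixed percentage of overtime is allowed, flow covers on consecutive periods bring the facility location bound within a constant factor of the cost of a plan, and such a plan can be found efficiently. We also determine, up to a logarithm, how this constant must depend on the overtime.

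### 1.1. Literature review

Teunter et al. (2006) studied lot-sizing with returns under joint and separate setups. Retel Helmrich et al. (2014) and Cunha and Melo (2016) developed shortest path and facility location reformulations. Syed Ali et al. (2018) noted that the two give the same bound, and gave conditions under which the flow covers of Padberg et al. (1985) define facets of a relaxation aggregated over the whole horizon. Arulselvan et al. (2022) ruled out a fully polynomial approximation scheme for a single item unless P = NP. Sim (2026) bounded the cost of a policy that prioritizes remanufacturing, under an assumption on the returns. For capacitated variants, Pan et al. (2009) gave a pseudo-polynomial algorithm and Sahling (2013) a column generation approach.

More is known without returns. The single-item capacitated problem has a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001). When all items share one setup per period, Levi et al. (2008) obtained a 2-approximation for constant capacities, and Li (2020) a 10-approximation for varying capacities. Both use cover inequalities.

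Big-bucket problems, in which each item has its own setups, are less well understood. The error bounds of Bitran and Matsuo (1986) and the guarantees of Federgruen et al. (2007) depend on the parameters of the instance. Doostmohammadi and Akartunalı (2018) studied two-period relaxations polyhedrally. The closest guarantee in form to ours is that of Chen et al. (2025), an $O(1/\varepsilon)$-approximation for fixed-charge transportation in which demands may be violated by a factor $1\pm\varepsilon$. Here the demand and stock balances must hold exactly. We are not aware of an earlier data-independent guarantee with $1+\varepsilon$ capacity for the general big-bucket problem, even without returns.

Cover inequalities do not give such guarantees automatically. In general capacitated networks, they can leave a gap that is linear in the number of nodes (Chakrabarty et al., 2015).

We borrow several tools:

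- Generating a cut only when rounding fails is due to Carr et al. (2000).
- Treating small lots by size classes and large lots by a hitting problem follows Chakrabarty et al. (2010) and Bansal and Pruhs (2014).
- We use a colouring argument of Asinowski et al. (2013) and the assignment rounding of Shmoys and Tardos (1993).

### 1.2. Contributions and outline of the paper

Our contributions concern the model of Section 2.

1. We give a polynomial-time algorithm with overtime $\varepsilon$ and cost factor $O(\varepsilon^{-1}\log(2/\varepsilon))$, measured against an explicit linear program (Theorem 1).
2. We prove the two results on which it rests. The first concentrates fractional production on few setups, for all items at once, while nearly preserving every capacity and the coverage of every time interval (Proposition 2). The second shows that this coverage suffices to balance returns and demands exactly (Proposition 4).
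3. We show that a factor of order $1/\varepsilon$ is unavoidable, both for polynomial-time algorithms unless P = NP, and for all bounds obtained from single-item inequalities (Theorem 2).

Section 2 defines the problem. Section 3 presents the reformulation and the main theorem, and Section 4 describes the rounding. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2. Problem definition and formulation

We are given a set of items, a set of resources and periods $N=\{1,\dots,n\}$. Each item has two *operations*, remanufacturing ($o=r$) and manufacturing ($o=m$). Each operation is assigned to one resource, and the two operations of an item may use the same one. All symbols below except $C_{\rho t}$ belong to an item, whose index we suppress.

**Decision variables**

- $x^o_t$: quantity produced by operation $o$ in period $t$.
- $y^o_t$: binary setup variable of operation $o$ in period $t$.
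- $I^r_t,\ I^s_t$: stocks of returns and of serviceable products at the end of period $t$.

**Parameters** (nonnegative rationals)

- $d_t,\ r_t$: demand and returns in period $t$.
- $K^o_t,\ p^o_t$: setup and unit production costs.
- $h^r_t,\ h^s_t$: unit holding costs.
- $a^o_t$: capacity used per unit produced. An operation with $a^o_t=0$ for all $t$ is uncapacitated.
- $C_{\rho t}$: capacity of resource $\rho$ in period $t$.

The big-bucket lot-sizing problem with remanufacturing (BLSR) is

$$Z^*=\min\ \sum_{\text{items}}\ \sum_{t\in N}\Big(\sum_{o\in\{r,m\}}(K^o_ty^o_t+p^o_tx^o_t)+h^r_tI^r_t+h^s_tI^s_t\Big)\tag{1}$$

subject to the following constraints, for all items, operations, resources and periods:

$$I^r_t=I^r_{t-1}+r_t-x^r_t,\qquad I^s_t=I^s_{t-1}+x^r_t+x^m_t-d_t,\tag{2}$$

$$\sum_{\text{operations on }\rho}a^o_tx^o_t\le C_{\rho t},\tag{3}$$

$$x^o_t,\ I^r_t,\ I^s_t\ge0,\qquad I^r_0=I^s_0=0,\tag{4}$$

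$$y^o_t\in\{0,1\},\qquad x^o_t=0\ \text{ if }\ y^o_t=0.\tag{5}$$

The problem raised by Syed Ali et al. (2018) has one remanufacturing resource of constant capacity. Setting all returns to zero gives the classical multi-item capacitated problem without setup times.

**Definition 1.** An *$\varepsilon$-plan* satisfies (2), (4) and (5), and satisfies (3) with $(1+\varepsilon)C_{\rho t}$ in place of $C_{\rho t}$.

An *interval* is a set of consecutive periods in $N$. For a set $J$ of periods we write $d(J)=\sum_{j\in J}d_j$, and similarly for other vectors.

## 3. An extended reformulation for BLSR

We start from the demand side of the facility location reformulation (Krarup and Bilde, 1977). For $t\le j$, let $w^o_{tj}$ be the quantity produced by operation $o$ in period $t$ for use in period $j$, and put $w^o_{tj}=0$ for $t>j$. The destination $j=n+1$ represents final serviceable stock. We set $d_{n+1}=r(N)$, which serves only as an upper bound. We replace (5) by

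$$x^o_t=\sum_{j=t}^{n+1}w^o_{tj},\qquad \sum_{t\le j}(w^r_{tj}+w^m_{tj})=d_j\quad(j\in N),\tag{6}$$

$$0\le w^o_{tj}\le d_jy^o_t\quad(j\le n+1),\qquad a^o_tx^o_t\le C_{\rho t}\,y^o_t,\qquad 0\le y^o_t\le1,\tag{7}$$

where $\rho$ is the resource of the operation. Constraints (2), (4) and (6) imply

$$I^s_t=\sum_{\tau\le t<j}(w^r_{\tau j}+w^m_{\tau j}).\tag{8}$$

We now add two families of *interval covers*. Each is indexed by an item, an interval $Q$ and a set $J\subseteq N$.

If $b=r(Q)-d(J)>0$, the *returns interval cover* is

$$I^r_{\max Q}+\sum_{t\in Q}\min\Big\{\sum_{j\notin J}w^r_{tj},\ b\,y^r_t\Big\}\ \ge\ b.\tag{9}$$

If $b=d(J)-r(Q)>0$, the *demands interval cover* is

$$I^r_{\min Q-1}+\sum_{t\in N\setminus Q}\min\Big\{\sum_{j\in J}w^r_{tj},\ b\,y^r_t\Big\}+\sum_{t\in N}\min\Big\{\sum_{j\in J}w^m_{tj},\ b\,y^m_t\Big\}\ \ge\ b.\tag{10}$$

In (9), the inner sum includes $j=n+1$. In (10), $Q$ may be empty, and the stock term is then omitted.

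Inequality (9) says that returns which the demands in $J$ cannot absorb must go elsewhere. Inequality (10) says that demands which the returns in $Q$ cannot meet need another source. Each stands for the linear inequalities obtained by choosing one argument in every minimum. These are flow covers of a familiar form (Padberg et al., 1985; Van Roy and Wolsey, 1985). Our contribution concerns their strength.

Let $Z^{IC}$ be the minimum of (1) subject to (2)–(4), (6), (7), (9) and (10).

**Proposition 1.** *For every feasible instance, $Z^{IC}\le Z^*$.*

**Theorem 1.** *Given a feasible instance of BLSR and $\varepsilon\in(0,1]$, a deterministic algorithm computes an $\varepsilon$-plan of cost at most*

$$O\!\left(\frac1\varepsilon\log\frac2\varepsilon\right)Z^{IC},$$

*where the implied constant is absolute. Its running time is polynomial in the binary input size and in $1/\varepsilon$.*

If overtime is unavailable, the theorem can be applied with a safety margin instead.

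**Corollary 1.** *Suppose that an instance remains feasible when all capacities are divided by $1+\varepsilon$, where $\varepsilon\in(0,1]$. Then a plan respecting the original capacities can be computed in the same time, at a cost of $O(\varepsilon^{-1}\log(2/\varepsilon))$ times the optimum of the tightened instance.*

## 4. Rounding analysis for BLSR

Let $\gamma$ be the power of two with $\varepsilon/64<\gamma\le\varepsilon/32$, and put

$$\sigma=\frac1{1-7\gamma}\le\frac{32}{25},\qquad \alpha=\frac{113+16\log_2(1/\gamma)}{\gamma}.$$

Throughout this section, $(x,y,I,w)$ is a fixed rational point satisfying (2)–(4), (6) and (7). We do not assume that it satisfies the interval covers.

### 4.1. Reserving capacity

We first divide the output of each operation according to how much each demand relies on it.

**Definition 2.** For an item and an operation $o$, a period $j\in N$ is *light* if $\sum_tw^o_{tj}\le d_j/2$. Let $L^o$ be the set of light periods. The remaining destinations, including $n+1$, are *heavy* and form the set $H^o$. A *stream* consists of an item, an operation $o$ and a destination set $D\in\{L^o,H^o\}$.

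Each item thus has four streams, which we label $rL$, $rH$, $mL$ and $mH$. When discussing one stream, we write

$$x_t=\sum_{j\in D}w^o_{tj},\qquad y_t=y^o_t,\qquad a_t=a^o_t.$$

A period is *active* in the stream if $x_t>0$. Its *lot size* is then $\ell_t=x_t/y_t$, and (7) gives $a_t\ell_t\le C_{\rho t}$. For an interval $T$ and $b>0$, define

$$F(T,b)=\sum_{t\in T}\min\{x_t,\ b\,y_t\}.$$

This is the fractional contribution of the stream during $T$ to a requirement of size $b$.

We will give each active period a *regular reservation* $u_t\ge0$ and a *backup reservation* $v_t\ge0$. Both are zero in inactive periods. A period is *open* in the stream if $u_t+v_t>0$. For $T\subseteq N$, put

$$V(T)=\max\Big\{u(T),\ \max_{t\in T}v_t\Big\},\qquad V(\emptyset)=0.$$

The function $V$ is monotone and subadditive, and $V(T)\le u(T)+v(T)$.

**Proposition 2.** *Let a price $\pi_t\ge0$ be given for every active period of every stream. Reservations with the following properties can be computed in polynomial time.*

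*(i) For every stream, interval $T$ and $b>0$, we have $V(T)\ge\min\{b,\ F(T,b)-\gamma b\}$.*

*(ii) For every stream, interval $T$ and $b\ge0$, if $\ell_t\le b$ for all open $t\in T$, then $V(T)\le x(T)+\gamma b$.*

*(iii) For every resource $\rho$ and period $t$,*
$$\sum_{\text{streams on }\rho}a_t(u_t+v_t)\le(1+3\gamma)C_{\rho t}.$$

*(iv) The open periods satisfy*
$$\sum_{\text{streams}}\ \sum_{t\text{ open}}\pi_t\ \le\ \alpha\sum_{\text{streams}}\ \sum_{t\text{ active}}\pi_ty_t.$$

Lots of similar size can be merged by an assignment argument. The difficulty lies with intervals whose setup mass is spread thinly over many different sizes. A cheap random set of periods meets all such intervals, but the sets chosen for different items may collide on a resource.

We scale down the reservations that collide, and repair the intervals that suffer. The first attempt uses the larger half of the relevant lots, and the repair uses the smaller half. As a result, the probabilities with which any one period is called on for repairs form a geometric series. This is why the guarantee does not depend on $n$.

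### 4.2. From reservations to a plan

For an active period $\tau$ of a stream and $t\ge\tau$, let

$$e_{\tau t}=\sum_{j\in D,\ j>t}w^o_{\tau j}\big/y_\tau$$

be the part of its lot that is still in stock after period $t$. We apply Proposition 2 with the prices

$$\pi_\tau=K^o_\tau+3p^o_\tau\ell_\tau+\sum_{t=\tau}^nh^s_te_{\tau t}.\tag{11}$$

For an item, let $\Omega_t$ be the sum of $e_{\tau t}$ over its four streams and their open periods $\tau\le t$.

**Definition 3.** The *reserved network* of an item has nodes $R_t$ with supply $r_t$, nodes $S_t$ with demand $d_t$, and a node $0$ with net supply $d(N)-r(N)$. With $R_{n+1}=S_{n+1}=0$, its arcs for $t\in N$ are as follows.

| Arc | Meaning | Capacity |
|---|---|---|
| $R_t\to S_t$ | remanufacturing | $\sigma(u_t+v_t)$, summed over streams $rL$ and $rH$ |
| $0\to S_t$ | manufacturing | $\sigma(u_t+v_t)$, summed over streams $mL$ and $mH$ |
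| $R_t\to R_{t+1}$ | stock of returns | $2I^r_t$ |
| $S_t\to S_{t+1}$ | serviceable stock | $4I^s_t+\Omega_t$ |

A feasible flow in this network gives production and stock levels satisfying (2) and (4).

The next statement explains the division into streams. The reservations of a light stream can be absorbed in every interval. Those of a heavy stream reproduce almost all of its deliveries in every interval. Write

$$\varphi^o(T)=\sum_{j\in T\cap H^o}\ \sum_{t\in N}w^o_{tj}.$$

**Proposition 3.** *For every item, operation $o$ and interval $T=\{s,\dots,t\}$,*

$$\sigma V^{oL}(T)\le d(T\cap L^o)+2I^s_t+\Omega_t,\tag{12}$$

$$V^{oH}(T)+I^s_{\min T-1}\ge(1-2\gamma)\,\varphi^o(T).\tag{13}$$

A cut of the reserved network can split the horizon into many intervals, so we cannot afford an additive rounding error on each of them. Proposition 3 lets us confine such errors to at most five intervals. This leads to the following alternative.

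**Proposition 4.** *For every item, one can find in polynomial time either a feasible flow in its reserved network, or an interval cover violated by $(x,y,I,w)$.*

Theorem 1 follows by using this alternative as a separation routine.

## 5. Lower bounds

The dependence on $\varepsilon$ in Theorem 1 is nearly best possible, already in the setting proposed by Syed Ali et al. (2018).

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$, and let $k=\lceil1/\varepsilon\rceil$ and $\eta>0$. The following statements hold even with one remanufacturing resource of constant capacity, uncapacitated manufacturing and time-invariant costs.*

*(i) Unless P = NP, no polynomial-time algorithm always finds an $\varepsilon$-plan of cost at most $(k-1-\eta)Z^*$.*

*(ii) Consider the bound obtained by combining (3) with the convex hull of the feasible plans of each single item. On some instances this bound is positive, and every $\varepsilon$-plan costs at least $k-\eta$ times as much.*

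Covers on subintervals are also needed. The set $X^s$ of Syed Ali et al. (2018) consists of all $x\ge0$ and binary $y$ satisfying

$$x^r(N)\le r(N),\qquad x^r(N)+x^m(N)\ge d(N),$$

$$x^r_t\le\min\Big\{\sum_{j\le t}r_j,\ \sum_{j=t}^nd_j\Big\}\,y^r_t,\qquad x^m_t\le\Big(\sum_{j=t}^nd_j\Big)y^m_t.$$

**Proposition 5.** *The facility location reformulation, together with all valid inequalities for $X^s$, has an unbounded ratio between the optimum and the relaxation value. This holds for one uncapacitated item and two periods.*

## 6. Conclusions and future research

For big-bucket lot-sizing with remanufacturing and zero setup times, the best polynomial-time cost factor with overtime $\varepsilon$ lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log(2/\varepsilon))$, assuming P ≠ NP. The upper bound needs no inequalities linking different items other than the capacity constraints. In the worst case, even complete descriptions of the single-item polyhedra could improve it by only a factor $O(\log(2/\varepsilon))$.

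Our constants are large and have not been optimized, and we make no claim about computational performance. It would be useful to test the interval covers in branch-and-cut, where Proposition 4 provides a separation routine based on minimum cuts. We leave open whether the logarithmic factor can be removed, and whether similar guarantees hold with setup times, disposal or multi-level product structures.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Take an optimal plan and assign production to demands in first-in-first-out order. Assign any surplus to $n+1$. Deleting the manufactured part of the surplus preserves feasibility and does not increase the cost. The remaining surplus is at most $r(N)$, so (6) and (7) hold.

By (2),

$$r(Q)-I^r_{\max Q}\ \le\ x^r(Q)\ \le\ r(Q)+I^r_{\min Q-1}$$

for nonempty $Q$. Exactly $d(J)$ units are delivered to $J$. Hence (9) and (10) hold if every minimum is replaced by its first argument.

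If some minimum is smaller than its first argument, that argument is positive, so the corresponding setup variable is 1. This term alone then equals $b$, and all other terms are nonnegative. ∎

### A.2. Proof of Proposition 2

We use the following theorem of Shmoys and Tardos (1993).

> Suppose that jobs are fractionally assigned to machines, with machine-dependent processing times and costs. Suppose that every pair with a positive fraction has processing time at most $\theta$. Then an integral assignment using only such pairs can be found in polynomial time. Its cost is at most the fractional cost, and each machine's load exceeds its fractional load by at most $\theta$.

We also need the following lemma. Its colouring argument is that of Asinowski et al. (2013). The *mass* of a set of active periods is the sum of their values $y_t$.

**Lemma 1.** *For a stream and an integer $P\ge n$, there are $P$ sets of active periods, called nets, such that:*

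*(a) each period $t$ belongs to at most $32Py_t/\gamma$ nets;*

*(b) for every interval $T$ and number $\mu$, if $\{t\in T\text{ active}:\ell_t\ge\mu\}$ has mass at least $\gamma/8$, then every net meets it.*

*The nets can be computed in time polynomial in $P$, $1/\gamma$ and the input size.*

*Proof.* Make $\lfloor32Py_t/\gamma\rfloor$ copies of each active period, and position all copies on a line in time order. Insert them one at a time, in nonincreasing order of lot size. We maintain a partial colouring with $P$ colours in which two copies of the same colour always have at least $P-1$ inserted copies between them. Insertions preserve this property.

After each insertion, repeat the following step while some $3P-2$ consecutive inserted copies miss a colour $c$. Among the middle $P$ of these copies, no colour occurs twice and $c$ does not occur. One of them is therefore uncoloured, and we give it colour $c$. It has at least $P-1$ copies without colour $c$ immediately on each side, so the property is preserved. Colours are never changed, so the repetition terminates.

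Net $c$ consists of the periods that finally have a copy of colour $c$. This gives (a).

The set in (b) has at least $4P-n\ge3P$ copies. When exactly the copies of lot size at least $\mu$ have been inserted, they are consecutive. They therefore contain every colour. ∎

We now construct the reservations. Put

$$\Lambda=\frac{32}{\gamma^2},\qquad \delta=\frac{\gamma}{8(1+\log_2\Lambda)},$$

so that $\alpha=1/\delta+65/\gamma$. Only active periods are considered below.

The *class* $\lambda(t)$ of a period is the smallest number $2^c$, $c\in\mathbb Z$, that is at least $\ell_t$. Thus $\ell_t\le\lambda(t)<2\ell_t$.

Let $z_t=a_t\ell_t/C_{\rho t}\in[0,1]$, with the convention $0/0=0$. By (3),

$$\sum_{\text{streams on }\rho}z_ty_t\le1.\tag{14}$$

**Step 1: regular jobs.** Fix a stream and a class $\lambda$. Lay segments of length $x_t$, for the periods of this class, end to end in time order. Cut the line into pieces of length $\delta\lambda$, and discard an incomplete last piece. Each piece becomes a *regular job* of size $\delta\lambda$. It is assigned fractionally to the periods in proportion to their overlaps with the piece.

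Period $t$ receives fractional volume at most $x_t$. The fractions it receives sum to at most $x_t/(\delta\lambda)\le y_t/\delta$.

**Step 2: blocks.** Fix a stream and a class $\lambda$ that occurs in it. Lay segments of length $y_t$, for all periods with $\lambda(t)\ge\lambda$, end to end in time order. Cut this line into *blocks* of length $\gamma/4$, again discarding an incomplete last one.

For such a block $A$, let $y^A_t$ be its overlap with period $t$. The periods with $y^A_t>0$ are the *periods of $A$*. The *requirement* of $A$ is $q_A=\lambda/\Lambda$, and $A$ is *served* if one of its periods has $v_t\ge q_A$.

Let $\mu_A$ be a median lot size of the periods of $A$, with weights $y^A_t$. The periods with $\ell_t\ge\mu_A$ have total weight at least $\gamma/8$, and so do those with $\ell_t\le\mu_A$.

A period $t$ appears only on lines with $\lambda\le\lambda(t)$, and its overlaps on each line sum to at most $y_t$. Summing over all blocks of the stream gives

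$$\sum_A q_A\,\frac{8y^A_t}{\gamma}\ \le\ \frac{8y_t}{\gamma\Lambda}\cdot2\lambda(t)\ \le\ \frac{32x_t}{\gamma\Lambda}=\gamma x_t.\tag{15}$$

**Step 3: preliminary backups.** Let $P$ be the smallest prime that is at least both $n$ and the number of streams. Apply Lemma 1 to every stream. Choose $\xi$ and $\zeta$ independently and uniformly modulo $P$, and let the $i$-th stream select net number $\xi+i\zeta \bmod P$. These selections are uniform and pairwise independent. A stream's selected net contains $t$ with probability at most $32y_t/\gamma$.

Define

$$W_{\rho t}=\max\Big\{1,\ \sum z_t\Big\},$$

where the sum is over the streams on $\rho$ whose selected net contains $t$. In each stream, set $v_t=\gamma\ell_t/W_{\rho t}$ on the selected net and $v_t=0$ elsewhere. These preliminary backups use at most $\gamma C_{\rho t}$ of resource $\rho$ in period $t$.

Consider a block $A$ and condition on the selection of its stream. Every active period in the time span of $A$ with $\ell_t\ge\mu_A$ is a period of $A$, and these periods have mass at least $\gamma/8$. By Lemma 1(b), the selected net contains one of them, say $t^*$.

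By pairwise independence and (14), the conditional expectation of $W_{\rho t^*}$ is at most $1+32/\gamma\le33/\gamma$. If $A$ is not served, then $W_{\rho t^*}>\gamma\mu_A/q_A$. Markov's inequality therefore gives

$$\Pr[A\text{ is not served}]\le\frac{33\,q_A}{\gamma^2\mu_A}.\tag{16}$$

**Step 4: repair jobs.** For each block $A$ that is not served, create a *repair job* of size $q_A$. Assign it fractionally to the periods of $A$ with $\ell_t\le\mu_A$, in proportion to $y^A_t$. Each fraction is at most $8y^A_t/\gamma$. By (15), the repair volume at $t$ is at most $\gamma x_t$, whichever nets were selected.

Period $t$ receives a fraction from $A$ only if $\mu_A\ge\ell_t$. By (15) and (16), the expected sum of the repair fractions at $t$ is therefore at most

$$\sum_A\frac{33\,q_A}{\gamma^2\ell_t}\cdot\frac{8y^A_t}{\gamma}\ \le\ \frac{33}{\gamma^2\ell_t}\,\gamma x_t=\frac{33\,y_t}{\gamma}.$$

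**Step 5: assignment.** Charge $\pi_t$ for each period of a selected net, and $\pi_t$ per unit fraction of a job assigned to $t$. The expected total charge is at most

$$\Big(\frac{32}{\gamma}+\frac1\delta+\frac{33}{\gamma}\Big)\sum\pi_ty_t=\alpha\sum\pi_ty_t,$$

where the sums run over all streams and their active periods. We enumerate the $P^2$ pairs $(\xi,\zeta)$ and keep one of smallest charge.

Regard each pair $(\rho,t)$ as a machine. A job of size $q$ has processing time $a_tq/C_{\rho t}$ on it. The fractional load of each machine is at most $1+\gamma$.

A regular job with a positive fraction at $t$ has size less than $2\delta\ell_t$. A repair job with a positive fraction at $t$ has size less than $2\ell_t/\Lambda$. Both bounds are at most $\gamma\ell_t$, so the processing times are at most $\gamma$. The Shmoys–Tardos theorem gives an integral assignment with loads at most $1+2\gamma$ and no greater charge.

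In each stream, let $u_t$ be the total size of the regular jobs assigned to $t$. Let $v_t$ be the maximum of its preliminary value and the sizes of the repair jobs assigned to $t$. Every block is now served, and $v_t\le\gamma\ell_t$.

Adding the preliminary backups to the machine loads proves (iii). Every open period lies in a selected net or receives a job, which proves (iv). Each stream has at most $n/\delta$ regular jobs and $4n^2/\gamma$ blocks, so the construction takes polynomial time.

**Proof of (ii).** Use a subscript $\lambda$ for restriction to one class. An interval $T$ corresponds to a segment of the line in Step 1. Jobs whose pieces lie inside this segment are assigned within $T$, and jobs whose pieces do not overlap it are assigned outside $T$. Only the first and last pieces that overlap the segment, possibly including the discarded piece, can cause an error. Hence

$$|u_\lambda(T)-x_\lambda(T)|\le2\delta\lambda.\tag{17}$$

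Under the hypothesis of (ii), only classes $\lambda<2b$ contribute to $u(T)$, and these values of $\lambda$ sum to at most $4b$. Thus $u(T)\le x(T)+8\delta b\le x(T)+\gamma b$. Also $v_t\le\gamma b$ on $T$. This proves (ii).

**Proof of (i).** Put $\theta=\min\{1,2b/\lambda\}$. In class $\lambda$ we have $y_t<2x_t/\lambda$, so $F_\lambda(T,b)\le\theta x_\lambda(T)$. By (17),

$$u_\lambda(T)\ \ge\ \theta u_\lambda(T)\ \ge\ F_\lambda(T,b)-2\delta\min\{\lambda,2b\}.$$

Sum this over the classes $\lambda\le\Lambda b$. The classes up to $2b$ sum to at most $4b$, and at most $\log_2\Lambda-1$ classes lie in $(2b,\Lambda b]$. The total error is therefore at most $4\delta b(1+\log_2\Lambda)=\gamma b/2$.

It remains to consider the periods of $T$ with $\lambda(t)>\Lambda b$. If their mass is less than $\gamma/2$, they contribute at most $\gamma b/2$ to $F(T,b)$. Then $u(T)\ge F(T,b)-\gamma b$.

Otherwise, let $\lambda$ be the smallest class above $\Lambda b$ that occurs in the stream. On its line in Step 2, these periods occupy a segment of length at least $\gamma/2$. This segment contains a complete block. Since that block is served, some $t\in T$ has $v_t\ge\lambda/\Lambda>b$. This proves (i). ∎

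### A.3. Proof of Proposition 3

Let $b$ be the right-hand side of (12). By (7), every open period $\tau\in T$ of stream $oL$ satisfies

$$\ell_\tau\le d(T\cap L^o)+e_{\tau t}\le b.$$

By Definition 2 and (8),

$$x^{oL}(T)\le\tfrac12d(T\cap L^o)+I^s_t\le b/2.$$

Proposition 2(ii) gives $V^{oL}(T)\le(1/2+\gamma)b$. Since $\sigma(1/2+\gamma)\le1$, inequality (12) follows.

For (13), we may assume that $T\cap H^o\ne\emptyset$. Put $b=d(T\cap H^o)$, so that $\varphi^o(T)\le b<2\varphi^o(T)$.

For $\tau\in T$, the quantity $\sum_{j\in T\cap H^o}w^o_{\tau j}$ is at most both $x^{oH}_\tau$ and $b\,y^o_\tau$. By (8), deliveries to $T$ from earlier periods total at most $I^s_{\min T-1}$. Hence

$$F^{oH}(T,b)\ge\varphi^o(T)-I^s_{\min T-1}.$$

Proposition 2(i) now gives

$$V^{oH}(T)+I^s_{\min T-1}\ \ge\ \varphi^o(T)-\gamma b\ \ge\ (1-2\gamma)\varphi^o(T).\qquad∎$$

### A.4. Proof of Proposition 4

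By the theorem of Gale (1957), a balanced network has a feasible flow unless some node set $W$ has a net supply exceeding the capacity of the arcs leaving $W$. A maximum flow computation finds either a flow or such a set. Suppose that it finds a set.

**The shape of the cut.** Connectivity below refers to the underlying undirected graph, including arcs of capacity zero.

The violation is additive over the components of $W$, so we may take $W$ connected. Written as net demand minus entering capacity, it is also additive over the components of the complement. We may therefore keep one of these components and add the others to $W$. Both sides of the cut are then connected.

Let $U$ be the side that does not contain node $0$, and put

$$Q=\{t:R_t\in U\},\qquad B=\{t:S_t\in U\}.$$

The set $Q$ is an interval, possibly empty. To see this, suppose that $t$ and $t'>t+1$ are successive elements of $Q$. Since $U$ is connected, it contains $S_\tau$ for all $t<\tau<t'$. The nodes $R_\tau$ of these periods are then separated from $0$ in the complement, a contradiction.

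Let $B_1,\dots,B_k$ be the maximal intervals of $B$, in time order. Let $G_i$ be the gap between $B_i$ and $B_{i+1}$, let $G$ be the union of the gaps, and put $\bar B=B\cup G$.

If $Q$ is empty, connectivity gives $k=1$. Otherwise it forces every $B_i$ to meet $Q$. In both cases $G\subseteq Q$.

**A common estimate.** In each of the two cases below, we select an interval cover with right-hand side $b$ and left-hand side $\Psi$. We also find numbers $\Theta,\Phi\ge0$ and $0\le\Gamma<b$, and a list $\mathcal L$ of at most five pairs (stream, interval), such that

$$\Psi\le\Theta+\Phi+\sum_{\mathcal L}F(T,b),\tag{18}$$

$$\Gamma\ge\sigma\Big(\Theta+(1-2\gamma)\Phi+\sum_{\mathcal L}V(T)\Big).\tag{19}$$

These estimates finish the proof. By (19), every $V(T)$ in the list is less than $b$, so Proposition 2(i) gives $V(T)\ge F(T,b)-\gamma b$. Thus

$$b>\Gamma\ge\sigma\big((1-2\gamma)\Psi-5\gamma b\big).$$

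If $\Psi\ge b$, the last expression is at least $\sigma(1-7\gamma)b=b$, which is impossible. Hence the selected cover is violated.

To establish (18), we repeatedly use the inequality $\min\{f+g,c\}\le\min\{f,c\}+\min\{g,c\}$ for nonnegative numbers.

**Case 1: too little capacity leaves $U$.** Let $\kappa$ be the leaving capacity. Then $\kappa<r(Q)-d(B)$, so $Q\ne\emptyset$. The leaving arcs are:

- the returns stock arc after $Q$;
- the remanufacturing arcs of $Q\setminus B$;
- the serviceable stock arc after each $B_i$.

Select (9) with $J=B\cap H^r$, and put $\Gamma=\kappa+d(B\cap L^r)$. Then $\Gamma<r(Q)-d(J)=b$.

Write $Q\setminus\bar B=E_1\cup E_2$ as a disjoint union of two intervals, possibly empty. Let

$$\Theta=I^r_{\max Q}+I^s_{\max B},\qquad\Phi=\sum_i\varphi^r(G_i),$$

where $I^s_{\max B}$ is omitted if $B$ is empty. Let $\mathcal L$ consist of $(rL,Q)$, $(rH,E_1)$ and $(rH,E_2)$.

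In (9), the terms with light destinations contribute at most $F^{rL}(Q,b)$. The terms with heavy destinations and origins in $E_i$ contribute at most $F^{rH}(E_i,b)$. Every remaining term has its origin in $\bar B$ and a heavy destination outside $B$. That destination lies in a gap or after $\max B$, so these terms total at most $\Phi+I^s_{\max B}$. This proves (18).

For (19), split the capacity of the stock arc after each $B_i$ into the two parts $2I^s+\Omega$ and $2I^s$. We use the following disjoint portions of $\Gamma$, recalling that $\sigma\le2$.

- By (12), the first part together with $d(B_i\cap L^r)$ is at least $\sigma V^{rL}(B_i)$. Summing over $i$ and adding the $rL$ capacities on $Q\setminus B$ gives at least $\sigma V^{rL}(Q)$, by monotonicity and subadditivity.
- For $i<k$, the second part together with the $rH$ capacities on $G_i$ is at least $\sigma(1-2\gamma)\varphi^r(G_i)$, by (13).
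- The second part for $i=k$, together with the returns stock arc, is at least $\sigma\Theta$.
- The $rH$ capacities on each $E_i$ total at least $\sigma V^{rH}(E_i)$.

Adding these bounds proves (19).

**Case 2: too little capacity enters $U$.** Let $\kappa$ be the entering capacity. Then $\kappa<d(B)-r(Q)$, so $B\ne\emptyset$. The entering arcs are:

- the returns stock arc before $Q$, if $Q\neq\emptyset$;
- the manufacturing arcs of $B$;
- the remanufacturing arcs of $B\setminus Q$;
- the serviceable stock arc before each $B_i$.

Stock arcs before period 1 are treated as having capacity zero, in agreement with $I^r_0=I^s_0=0$.

Select (10) with $J=B\cup(G\cap L^m)$, and put $\Gamma=\kappa+d(G\cap L^m)$. Then $\Gamma<d(J)-r(Q)=b$.

Since $G\subseteq Q$, the set $B\setminus Q=\bar B\setminus Q$ is a disjoint union of two intervals $E_1$ and $E_2$, possibly empty. Let

$$\Theta=I^r_{\min Q-1}+I^s_{\min B-1},\qquad\Phi=\sum_i\varphi^m(B_i),$$

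where the first term of $\Theta$ is omitted if $Q$ is empty. Let $\mathcal L$ consist of $(mL,\bar B)$ and the four pairs $(rL,E_i)$ and $(rH,E_i)$, $i=1,2$.

In (10), the terms with origins before $\bar B$ total at most $I^s_{\min B-1}$, and those with origins after $\bar B$ vanish. The remaining remanufacturing terms have origins in $E_1\cup E_2$ and are bounded by the four corresponding values of $F$. The remaining manufacturing terms contribute at most $F^{mL}(\bar B,b)$ for light destinations and at most $\Phi$ for heavy ones. This proves (18).

For (19), split the capacity of the stock arc before each $B_i$ as in Case 1.

- For $i\ge2$, the first part together with $d(G_{i-1}\cap L^m)$ is at least $\sigma V^{mL}(G_{i-1})$, by (12). Summing and adding the $mL$ capacities on $B$ gives at least $\sigma V^{mL}(\bar B)$.
- The first part for $i=1$, together with the returns stock arc, is at least $\sigma\Theta$.
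- For every $i$, the second part together with the $mH$ capacities on $B_i$ is at least $\sigma(1-2\gamma)\varphi^m(B_i)$, by (13).
- The remanufacturing capacities on each $E_i$ total at least $\sigma\big(V^{rL}(E_i)+V^{rH}(E_i)\big)$.

These portions of $\Gamma$ are again disjoint, and adding them proves (19). ∎

### A.5. Proof of Theorem 1

Take a point of cost at most $Z$ satisfying (2)–(4), (6) and (7), and suppose that all its reserved networks have feasible flows. Use these flows as the plan, with a setup wherever production is positive.

By Proposition 2(iii), the load on resource $\rho$ in period $t$ is at most

$$\sigma(1+3\gamma)C_{\rho t}=(1+10\sigma\gamma)C_{\rho t}\le(1+\varepsilon)C_{\rho t}.$$

We therefore have an $\varepsilon$-plan.

To bound its cost, apply Proposition 2(ii) with $T=\{t\}$ and $b=\ell_t$. Since $x_t\le\ell_t$, this gives $u_t,v_t\le(1+\gamma)\ell_t$, and hence $\sigma(u_t+v_t)\le3\ell_t$. The prices (11) of the open periods thus pay for all setups, all production, and the holding costs of the amounts $\Omega_t$.

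By (8), the sum $\sum\pi_ty_t$ counts the setup cost of the fractional point at most twice, its production cost three times, and its serviceable holding cost once. It is therefore at most $3Z$. The remaining stock capacities, $2I^r_t$ and $4I^s_t$, cost at most $4Z$. By Proposition 2(iv), the plan costs at most

$$3\alpha Z+4Z\le4\alpha Z.$$

It remains to find a suitable point. Let $\mathcal P_Z$ be the set of points of cost at most $Z$ satisfying all constraints of the relaxation, including (9) and (10). It is a polytope described by inequalities of polynomial encoding length. Nonemptiness of such a polytope can be decided in polynomial time from a separation oracle (Grötschel et al., 1988, Chapter 6).

We run that algorithm with the following procedure. At a query point, first check the cost bound and the explicit constraints, and return any violated one. If they all hold, apply Propositions 2 and 4. If every item has a feasible flow, stop with the resulting plan. Otherwise return the linear inequality obtained from the violated cover by choosing the smaller argument in every minimum.

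If the procedure never stops with a plan, all its answers are valid both for $\mathcal P_Z$ and for the empty set. The algorithm must then declare emptiness, so $\mathcal P_Z$ is empty. We thus obtain a plan whenever $Z\ge Z^{IC}$.

The value $Z^{IC}$ has polynomial encoding length. We try $Z=0$ and then, in increasing order, the polynomially many powers of two in the corresponding range. The first success has $Z\le2Z^{IC}$. Its plan costs at most $8\alpha Z^{IC}$, and $\alpha=O(\varepsilon^{-1}\log(2/\varepsilon))$. ∎

Corollary 1 follows by applying Theorem 1 and Proposition 1 to the tightened instance.

### A.6. Proof of Theorem 2

We have $k\ge3$ and $(1+\varepsilon)(k-1)<k$.

Given a $k$-uniform hypergraph, create an item for each vertex and a period for each edge. An item has $r_t=d_t=1$ if its vertex belongs to edge $t$, and $r_t=d_t=0$ otherwise. Remanufacturing uses one unit of a common resource per product, and this resource has capacity $k-1$. Manufacturing is uncapacitated and has setup cost 1. All other costs are zero.

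Given a vertex cover, let its items manufacture their whole demand in period 1. Let all other items remanufacture each return on arrival. Every period then has load at most $k-1$. Hence $Z^*$ is at most the minimum size of a cover.

Conversely, an item that never manufactures must have $x^r_t=d_t$ in every period, because its cumulative returns equal its cumulative demands. An $\varepsilon$-plan cannot have load $k$ in any period. The items that manufacture therefore form a vertex cover, whose size is at most the cost of the plan.

For every $k\ge3$ and $\eta>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\eta$ (Dinur et al., 2005). This proves (i).

For (ii), take the complete $k$-uniform hypergraph on $\nu$ vertices. For each item, combine the manufacturing plan with weight $1/k$ and the remanufacturing plan with weight $1-1/k$. This satisfies (3) and costs $\nu/k$. The bound is positive, because a point of cost zero has no manufacturing and violates (3). Every vertex cover has at least $\nu-k+1$ vertices, so the ratio is at least $k(\nu-k+1)/\nu$. This tends to $k$ as $\nu$ grows. ∎

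### A.7. Proof of Proposition 5

Let $0<\eta<1$, $r=(1-\eta,1)$ and $d=(1,2)$. Let $K^m_1=1$, and let all other costs be zero. Every plan must manufacture in period 1, so the optimum is 1.

Consider the point

$$x^r=(1-\eta,1),\qquad y^r=(1,1),\qquad x^m=(\eta,1),\qquad y^m=(\eta,1).$$

It holds no stock and costs $\eta$. It satisfies the facility location constraints, including those that disaggregate the returns, since $y^r=(1,1)$.

Keeping $x^r$ and $y^r$ fixed, it is a convex combination of two points of $X^s$:

- $x^m=(1,\eta)$ and $y^m=(1,1)$, with weight $\eta$;
- $x^m=(0,1+\eta)$ and $y^m=(0,1)$, with weight $1-\eta$.

The ratio is therefore at least $1/\eta$. By contrast, (10) with $Q=J=\{1\}$ forces $y^m_1=1$. ∎
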